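# Tight Limits of Gap Safe Screening with Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening removes coordinates that are provably zero while a solver runs. Dantas, Soubies and Févotte brought it to Kullback-Leibler regression through local strong concavity, and obtained their largest speedups on that problem with multiplicative updates. We determine how far this combination can be improved in the worst case. Let $n$ be the number of columns, $N$ the total count divided by the smallest positive count, and $\delta$ the margin of the inactive columns. With the usual dual scaling, or any memoryless dual update, the best possible screening time is $\Theta(N^3\log n/\delta^4)$ iterations, however the safe region is refined. With arbitrary dual points it is $\Theta(N\log n/\delta^2)$. A running geometric mean attains the latter order, and even the exact dual solution, used as a feasible point, cannot improve it. The first bound comes from a construction on which the duality gap after $k$ iterations is still of order $\sqrt{N\log n/k}$ per count, although the objective error is $O(\log n/k)$. The construction also shows that averaging is necessary in the standard fixed-point algorithm for the John ellipsoid.

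## 1 Introduction

A dynamic screening method combines a solver, a dual update that turns iterates into dual feasible points, and a safe region built from these points. Most work on screening aims at shrinking the region. We ask how many iterations must pass before any such region can discard a column.

**A brief review of existing results.** Safe screening was introduced for the Lasso by El Ghaoui et al. (2012). Related rules existed in optimal design (Harman and Pronzato, 2007). The Gap Safe sphere (Ndiaye et al., 2017) needs a strongly concave dual. Dantas et al. (2021) localized this requirement, covered the Kullback-Leibler (KL) divergence, and proposed to refine the sphere iteratively (see also Dantas et al., 2023). For smooth losses, smaller regions are known (Liu et al., 2014; Yamada and Yamada, 2021; Tran et al., 2023), as are better dual points (Massias et al., 2020).

The closest work on screening time is that of Ndiaye et al. (2020). For smooth losses, they bound the duality gap by the square root of the primal error, which gives an upper bound of order $\delta^{-4}$ for an $O(1/k)$ solver. Multiplicative updates (MU) have rate $O(\log n/k)$ (Zhao, 2021; extended by Modrzyk et al., 2026). Cohen et al. (2019) obtained a certificate at that rate by averaging the iterates of a related algorithm, and Li et al. (2026) showed that averaging can slow it down. Golowich et al. (2020) separated last and averaged iterates for saddle-point methods. We know of no earlier lower bound on the screening time or the last-iterate duality gap of MU.

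**Problem definition and working assumptions.** We consider

$$\min_{x\in\mathbb R^n_+}\ \sum_{i=1}^m\Big(y_i\log\frac{y_i}{z_i}+z_i-y_i\Big)+\lambda\|x\|_1,\qquad z=Ax+\epsilon, \tag{1}$$

where $A\in\mathbb R_+^{m\times n}$ has no zero row, $y\in\mathbb R^m_+\setminus\{0\}$, $\lambda>0$ and $\epsilon\ge0$. Let $Y=\|y\|_1$, let $y_{\min}$ be the smallest positive entry of $y$, and let $N=Y/y_{\min}$. The upper bounds for dual scaling assume

$$\max_j\|A_j\|_1\le\lambda,\qquad \epsilon\le y_{\min}, \tag{2}$$

where $A_j$ is the $j$-th column. All our hard instances satisfy (2). Arithmetic is exact.

**Contributions and roadmap.** We prove the following worst-case iteration counts for MU.

| Goal | Memoryless dual update | Arbitrary dual points |
|---|---|---|
| Duality gap at most $\eta Y$ | $\Theta(N\log n/\eta^2)$ | $O(\log n/\eta)$, essentially known |
| Discard the columns of margin $\delta$ | $\Theta(N^3\log n/\delta^4)$ | $\Theta(N\log n/\delta^2)$ |

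The three lower bounds are the main contribution. Section 2 defines the tests and dual updates they cover, which include both algorithms of Dantas et al. (2021). Section 3 states the theorems and Section 4 builds the hard instances. Longer proofs are in the appendices.

## 2 Safe Screening for Kullback-Leibler Regression

### 2.1 Notations and Definitions

Products, quotients and powers of vectors act on each entry, and $[t]^+=\max(t,0)$. We set

$$s_j=\lambda+\|A_j\|_1,\quad B_j=A_j/s_j,\quad w_j=s_jx_j,\quad v(w)=\frac{y}{Bw+\epsilon},\quad g(w)=B^{\mathsf T}v(w).$$

Let $h(t)=t-1-\log t$. Since $h''(t)=t^{-2}$, we have

$$h(t)\ge\tfrac12\big(1-\min(t,1/t)\big)^2. \tag{3}$$

### 2.2 Dual Problem

We use the dual problem of Dantas et al. (2021) in the variable $u=1+\lambda\theta$. Like them, we fix $u_i=0$ when $y_i=0$, and we omit those rows from now on. Up to a common additive constant, the two objectives are

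$$P(w)=\sum_iy_i\log v_i(w)-Y+\|w\|_1,\qquad D(u)=\sum_i(y_i\log u_i-\epsilon u_i).$$

The dual feasible set is $\Delta=\{u\ge0: B^{\mathsf T}u\le1\}$, and $\operatorname{Gap}(w,u)=P(w)-D(u)$. A point $w^\star$ is optimal if and only if $g(w^\star)\le1$, with equality on its support. The dual solution is then $u^\star=v(w^\star)$. Direct expansion gives, for $u,u'>0$,

$$\operatorname{Gap}(w,u)=\sum_iy_i\,h\big(u_i/v_i(w)\big)+\sum_jw_j(1-B_j^{\mathsf T}u), \tag{4}$$

$$D(u')-D(u)=\sum_iy_i\,h(u_i/u_i')-\langle\nabla D(u'),u-u'\rangle, \tag{5}$$

$$\langle\nabla D(u^\star),u-u^\star\rangle=-\sum_jw_j^\star(1-B_j^{\mathsf T}u). \tag{6}$$

The *margin* of column $j$ is $1-B_j^{\mathsf T}u^\star$. Under (2), it is within a factor two of $1-A_j^{\mathsf T}\theta^\star$.

### 2.3 Safe Screening Rules

Dynamic safe regions are derived from two facts. Each primal point gives a half-space containing $u^\star$, and each dual feasible point gives a variational inequality (Liu et al., 2014; Yamada and Yamada, 2021). We allow a test to use all of these inequalities exactly.

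**Definition 1.** Let $Q=\{u>0: B_{ij}u_i\le1\ \forall i,j\}$. For a set $X$ of primal points and a set $U$ of dual points, let

$$\mathcal V(X,U)=\big\{u'\in Q:\ (Bw)^{\mathsf T}u'\le\|w\|_1\ \ \forall w\in X,\quad \langle\nabla D(u'),u-u'\rangle\le0\ \ \forall u\in U\big\}.$$

A test is *based on* $(X,U)$ if it discards column $j$ only when $B_j^{\mathsf T}u'<1$ for all $u'\in\mathcal V(X,U)$.

By (6), $u^\star\in\mathcal V(X,U)$ whenever the points of $U$ satisfy the constraints of all columns not yet safely discarded. The test is then safe. Enlarging $X$ or $U$ enlarges the class of tests, and taking convex hulls changes nothing. We put no limit on the cost of a test.

**Lemma 2.** *The tests in the algorithms G-DGS and R-DGS of Dantas et al. (2021, Algorithms 2 and 3) are based on the primal and dual points used so far, for any number of refinements.*

*Proof.* Let $w\in X$, $u\in U$ and $\mathcal V=\mathcal V(X,U)$. Suppose that $D$ is $\alpha$-strongly concave on a convex set containing $\mathcal V$ and $u$. For $u'\in\mathcal V$, the variational inequality and (4) give

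$$\tfrac\alpha2\|u-u'\|_2^2\le D(u')-D(u)\le\operatorname{Gap}(w,u).$$

Hence the Gap Safe sphere contains $\mathcal V$. Both algorithms start from the strong concavity constant on $Q$. Each later constant is computed on a ball that contains an earlier sphere and the new center. The claim follows by induction. ∎

Our upper bounds use a coordinate-wise form of local strong concavity, close to the rule of Harman and Pronzato (2007).

**Proposition 3.** *Let $u>0$ satisfy the constraints of all columns not yet discarded. The test*

$$B_j^{\mathsf T}u<1-r,\qquad r=\sqrt{2\operatorname{Gap}(w,u)/y_{\min}}, \tag{7}$$

*is safe and based on $(\{w\},\{u\})$. If $\operatorname{Gap}(w,u)\le\delta^2y_{\min}/8$ with $0<\delta\le 1$, it discards every column of margin at least $\delta$.*

*Proof.* For $u'\in\mathcal V(\{w\},\{u\})$, (4) and (5) give $h(u_i/u_i')\le r^2/2$. By (3), $(1-r)u'\le u$ and $(1-r)u\le u'$. The first inequality proves the first claim. If $r\le\delta/2$, the second one with $u'=u^\star$ gives $B_j^{\mathsf T}u\le(1-\delta)/(1-r)<1-r$. ∎

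### 2.4 Screening with Multiplicative Updates

MU (Cover, 1984; Févotte and Idier, 2011) starts from $w^0=\hat w^0=(Y/n)\mathbf 1$. Iteration $k\ge1$ computes

$$w^k=\hat w^{k-1}\,g(\hat w^{k-1}),$$

runs a test, and forms $\hat w^k$ by setting the discarded coordinates to zero. The *dual scaling* used by Dantas et al. (2021) reads

$$\Theta_{\rm sc}(w)=1+\frac{v(w)-1}{\sigma},\qquad \sigma=1+\max_j\frac{s_j}{\lambda}\,[g_j(w)-1]^+.$$

It belongs to the following class.

**Definition 4.** A *memoryless dual update* $\Theta$ is any function of

$$y,\quad\lambda,\quad\epsilon,\quad(\|A_j\|_1)_j,\quad x,\quad Ax,\quad A^{\mathsf T}\big(y/(Ax+\epsilon)-1\big)$$

whose output is dual feasible for every problem (1) consistent with these inputs. We denote the output by $\Theta(w)$.

## 3 Bounding the Time Needed to Screen

Below, $c$ and $C$ are a small and a large absolute constant. For the lower bounds, fix any $\lambda>0$ and $\epsilon\ge0$, and let $n,N\ge2$ be integers.

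An *$(n,N,\delta)$-instance* is a problem (1) with the following properties:

- It has $n$ columns, each of $\ell_1$-norm $\lambda$.
- The counts are integers, with $Y/y_{\min}=N$ and $y_{\min}\ge\epsilon$.
- At least 99% of the columns have margin at least $\delta$, and all the others lie in the support of a solution.

Thus no inactive column of such an instance has margin below $\delta$.

### 3.1 Memoryless Dual Updates

The first result concerns the duality gap, which is also the stopping criterion of G-DGS and R-DGS. It holds with or without safe screening.

**Theorem 5.**

1. *Under (2), if $0<\eta\le1$ and $k\ge128N\log(en)/\eta^2$, then $\operatorname{Gap}(w^t,\Theta_{\rm sc}(w^t))\le\eta Y$ for some $1\le t\le k$.*
2. *Let $0<\eta\le c$ and $\min(n,N)\ge C\log^2(N/\eta)$. There is an $(n,N,1/200)$-instance on which every memoryless dual update has*
$$\operatorname{Gap}(w^t,\Theta(w^t))>\eta Y\qquad\text{for all }1\le t\le cN\log n/\eta^2.$$

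A large gap alone does not rule out a better safe region. The next theorem does.

**Theorem 6.** *Let $0<\delta\le1/200$.*

1. *Under (2), test (7) with dual scaling discards all columns of margin at least $\delta$ within $\lceil2^{13}N^3\log(en)/\delta^4\rceil$ iterations.*
2. *Let $\min(n,N)\ge C\log^2(N/\delta)$. There is an $(n,N,\delta)$-instance with the following property. If $\Theta$ is memoryless and the test at each iteration $k$ is based on $(\mathbb R^n_+,\{\Theta(w^0),\dots,\Theta(w^k)\})$, then no column is discarded during the first*
$$cN^3\log n/\delta^4$$
*iterations. In particular, this holds for G-DGS and R-DGS.*

Part 2 allows every primal point, including $w^\star$. Knowing the optimal value therefore does not help.

### 3.2 Arbitrary Dual Updates

Define the running geometric mean

$$\bar u^k=n^{-1/k}\Big(\prod_{t=0}^{k-1}v(\hat w^t)\Big)^{1/k}.$$

It requires one extra vector of length $m$, and one extra matrix-vector product whenever a test is run. The next lemma adapts the telescoping argument of Cohen et al. (2019) and Zhao (2021) to smoothing and screening.

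**Lemma 7.** *The point $\bar u^k$ satisfies the constraints of all columns not discarded before iteration $k$, and*

$$\min_{1\le t\le k}\operatorname{Gap}(w^t,\bar u^k)\le Y\log(en)/k.$$

**Theorem 8.** *Let $0<\delta\le1/200$.*

1. *Test (7), applied to $\bar u^k$ and the best iterate so far, discards all columns of margin at least $\delta$ once $k\ge8N\log(en)/\delta^2$.*
2. *Let $\min(n,N)\ge C$. There is an $(n,N,\delta)$-instance on which tests based on $(\{w^0,\dots,w^k\},\Delta)$ discard no column during the first $cN\log n/\delta^2$ iterations.*

Part 2 allows every dual feasible point, including extrapolated points and $u^\star$. The upper bounds are proved in Appendix A and the lower bounds in Appendix C.

## 4 Notable Hard Instances

We describe an instance by a matrix $M\ge0$ with column sums at most 2, positive integer counts with minimum 1 and sum $N$, and a smoothing constant $\epsilon'$. To obtain a problem (1), append a row of count zero that brings all column sums to 2, and multiply the matrix by $\lambda/2$. Then $\|A_j\|_1=\lambda$ and $B=M/4$. Finally, multiply the counts by an integer $p$.

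Dividing $w$ and the gap by $p$, and $u$ by 4, gives the formulas of Section 2 with $(M,\epsilon')$ in place of $(B,\epsilon)$, where $\epsilon'=4\epsilon/p$. We work in these units, and **we may take $\epsilon'$ as small as needed**.

Our matrices are block diagonal, so MU acts on each block independently. Identical columns behave as one column that carries their total weight. Set

$$R=\lfloor\sqrt n\rfloor,\qquad L=\tfrac12\log R.$$

For $n\ge C$ we have $L\ge\max(4,\tfrac15\log n)$.

### 4.1 Useful Quantities

The basic block has counts $(H-2,1,1)$ and three distinct columns:

$$M_\pm=\frac1H\begin{pmatrix}H-2\\1\pm a\\1\mp a\end{pmatrix},\qquad M_\circ=\begin{pmatrix}0\\\kappa\\0\end{pmatrix}. \tag{8}$$

From their total weights $w_+,w_-,w_\circ$, define

$$\omega=\frac{w_++w_-}{H},\qquad q=\frac{w_+-w_-}{w_++w_-}=\tanh\varphi,\qquad \ell=\frac{\kappa w_\circ}{\omega},\qquad \tau=\frac{a^2}{H}.$$

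**Lemma 9.** *Let $\epsilon'=0$, $H\ge4$, $0<a\le1/100$ and $\kappa>0$. Along MU,*

$$g_\circ=\frac{\kappa}{\omega(1+aq+\ell)},\qquad \frac1{\ell_{t+1}}=\frac{1+aq_t}{\kappa\,\ell_t}+\frac{1-1/H}{\kappa}. \tag{9}$$

*For $t\ge1$, we have $w_\circ\le1$ and $3/4\le\omega\le1$. The decrement $\psi_t=\varphi_t-\varphi_{t+1}$ satisfies $|\psi_t|\le a$ and*

$$\min(\tau q_t,\,4\tau q_t)\le\psi_t\le4\tau[q_t]^++a\ell_t/2. \tag{10}$$

### 4.2 Delaying a Constraint Violation

The *delay block* with parameters $(H,a)$ is (8) with $\kappa=1+4a/10^4$. It has $R$ copies of $M_+$ and one copy of each other column, so $\varphi_0=L$.

The variable $q$ stays near 1 for a time of order $HL/a^2$. During that time $g_\circ<1$, and the weight of $M_\circ$ becomes exponentially small. Once $q$ approaches 0, the constraint of $M_\circ$ is violated. It stays violated while the weight grows back, which takes much longer.

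**Proposition 10.** *Let $\epsilon'=0$, $H\ge4$, $L\ge4$, $0<a\le10^{-3}$ and $T=HL/a^2$. The delay block has a solution with all weights positive, and*

$$1+a/10^4\le g_\circ(w^t)\le3/2\qquad\text{for all integers }t\in[4T,16T].$$

Lemma 9 and Proposition 10 are proved in Appendix B.

We now arrange for one violation to follow another without interruption. Let $0<\gamma\le10^{-9}$, $0<\delta\le1/200$ and $\min(n,N)\ge C'\log^2(N/\gamma)$, where $C'$ is a large absolute constant. The *relay instance* has the following blocks.

- **Delay blocks.** Take $(H,a)=(2^s,10^4\gamma)$ for $4\le2^s\le N/8$, and $(H,a)=(4,2^s10^4\gamma)$ for $1\le s\le S$. Here $S$ is the least integer with $2^S10^4\gamma\ge9\sqrt\gamma$. In every block, $a\le18\sqrt\gamma\le10^{-3}$.
- **A starting block.** It has counts $(1,1)$, $R$ copies of $\frac12(1+a,1-a)$, and one copy of $\frac12(1-a,1+a)$, where $a^2=2\gamma$.
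- **An anchor.** This is one column $J$ with a single entry 1, in a row labelled 0. The count $y_0$ brings the total to $N$.
- **A probe block.** Its rows are labelled 1 and 2 and have counts $(1,1)$. It has one column $(\frac12,\frac12)$. All remaining columns are *probes*, split as evenly as possible between $(1-\delta,0)$ and $(0,1-\delta)$.

There are at most $\log_2(N/\gamma)$ delay blocks, each with $R+2$ columns. Hence at least 99% of the columns are probes. The counts outside the anchor sum to at most $N/4+4S+4$, so $y_0\ge N/2$.

**Proposition 11.** *Let $\epsilon'=0$ and $K=NL/(10^8\gamma^2)$. For every $1\le t\le K$, some column $j$ of a delay block or of the starting block has*

$$w_j^t\le1,\qquad 1+\gamma\le g_j(w^t)\le3/2.$$

*Proof.* In increasing order, the values $T=HL/a^2$ of the delay blocks have consecutive ratios at most 4. Their windows $[4T,16T]$ therefore cover $[16L/(81\gamma),K]$, and Proposition 10 and Lemma 9 apply on this interval.

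In the starting block, define $q$ and $\varphi$ as above. Direct computation gives $\varphi_{t+1}=\varphi_t-\operatorname{artanh}(2\gamma q_t)$. For $t\ge1$, the second column has weight $1-q_t$ and

$$g_j(w^t)=\frac{1+2\gamma q_t}{1-2\gamma q_t^2}.$$

If $t\le L/(5\gamma)$, then $\varphi_t\ge L-3\gamma t\ge1$, so $q_t\ge3/4$ and this column qualifies. Since $16/81<1/5$, all times are covered. ∎

### 4.3 Discussion

Each violation occurs in a column of small weight. A memoryless update cannot tell which rows that column occupies, so it must shrink the dual point on the anchor row too. This costs order $N\gamma$ in dual value, whereas making a probe tight costs only order $\delta^2$. Taking $\gamma$ of order $\delta^2/N$ in $K$ gives the exponents of Theorem 6.

Proposition 11 also applies to D-optimal design, or equivalently to the John ellipsoid. Given points $f_l\in\mathbb R^N$ and weights $\xi_l$ summing to one, let

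$$\pi_l(\xi)=\frac1N f_l^{\mathsf T}\Big(\sum_{l'}\xi_{l'}f_{l'}f_{l'}^{\mathsf T}\Big)^{-1}f_l.$$

The standard algorithm starts from uniform weights and iterates $\xi\leftarrow\xi\,\pi(\xi)$. For $nN$ points, the average of the first $\lceil2\log n/\gamma\rceil$ iterates has $\max_l\pi_l\le1+\gamma$ (Cohen et al., 2019, Theorem 3.2). The iterates themselves can be much slower.

**Corollary 12.** *Let $n,N,\gamma$ be as in Section 4.2, with $N$ a power of two. There are $nN$ points in $\mathbb R^N$, repetitions allowed, such that $\max_l\pi_l(\xi^t)\ge1+\gamma$ for all $1\le t\le cN\log n/\gamma^2$.*

*Proof.* We symmetrize over signs, as in Harman and Pronzato (2007, Theorem 3). For each column $j$ of the relay instance, form a vector of $\mathbb R^N$ by repeating $\sqrt{M_{ij}/y_i}$ exactly $y_i$ times for each $i$. Multiply it entry-wise by each of the $N$ rows of a Hadamard matrix.

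If each of these $N$ points has weight $w_j/N^2$, the matrix $\sum_l\xi_lf_lf_l^{\mathsf T}$ is diagonal with entries $(Mw)_i/(Ny_i)$. Every point obtained from column $j$ then has $\pi_l=g_j(w)$. The iteration is therefore MU, and Proposition 11 applies. ∎

## 5 Conclusion

For KL regression solved by MU, no refinement of the safe region within Definition 1 reduces the worst-case screening time below order $N^3\log n/\delta^4$ while the dual update is memoryless. Keeping one more vector gains a factor of order $N^2/\delta^2$. Any further gain requires a different solver, other primal points, or a test outside Definition 1.

These are worst-case results with unoptimized constants, and they are consistent with the speedups observed on real data. The matching upper bounds use test (7); for Euclidean spheres we claim only the lower bounds. Other solvers and other $\beta$-divergences remain open.

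## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 7 and Theorem 8, Part 1

Write $v^t=v(\hat w^t)$. We have $\|w^k\|_1=(v^{k-1})^{\mathsf T}B\hat w^{k-1}\le Y$. For a column that has not been discarded, Hölder's inequality gives

$$B_j^{\mathsf T}\bar u^k\le\Big(\frac1n\prod_{t<k}B_j^{\mathsf T}v^t\Big)^{1/k}=\Big(\frac{w_j^k}{nw_j^0}\Big)^{1/k}\le1.$$

An update does not increase $P$. Indeed, Jensen's inequality in row $i$, with weights $B_{ij}w_j/z_i$ and $\epsilon/z_i$, yields

$$P(w)-P(wg)\ge\sum_jw_j(g_j\log g_j-g_j+1)\ge0,\qquad g=g(w).$$

By (4), $P(\hat w^t)-D(v^t)=\|\hat w^t\|_1-\|w^{t+1}\|_1$. Since $\|\hat w^t\|_1\le\|w^t\|_1$, these terms sum over $t<k$ to at most $Y$. The AM-GM inequality gives $\bar u^k\le\frac1k\sum_{t<k}v^t$, and so

$$D(\bar u^k)\ge\frac1k\sum_{t<k}D(v^t)-\frac{Y\log n}{k}\ge\frac1k\sum_{t=1}^kP(w^t)-\frac{Y\log(en)}k.$$

This proves Lemma 7. Part 1 of Theorem 8 follows from Proposition 3. ∎

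### A.2 Proof of Theorems 5 and 6, Part 1

By (5) and (6), $D(\bar u^k)\le D(u^\star)$. Lemma 7 thus provides an iterate $w=w^t$, $1\le t\le k$, with

$$r:=\sqrt{2\operatorname{Gap}(w,u^\star)/y_{\min}}\le\sqrt{2N\log(en)/k}\le\eta/8.$$

By (3) and (4), $(1-r)u^\star\le v(w)\le u^\star/(1-r)$. Hence $g(w)\le1/(1-r)$. Since $s_j\le2\lambda$, we get $\sigma\le(1+r)/(1-r)$. The point $u=\Theta_{\rm sc}(w)$ then satisfies

$$\frac{(1-r)^2}{1+r}\,u^\star\le u\le\frac{u^\star}{1-r}+2r.$$

Using $\epsilon u_i^\star\le y_i$ and $\epsilon\le y_i$, we obtain

$$D(u^\star)-D(u)\le Y\Big(\log\frac{1+r}{(1-r)^2}+\frac r{1-r}+2r\Big)\le7rY.$$

Adding $\operatorname{Gap}(w,u^\star)=y_{\min}r^2/2\le rY$ gives $\operatorname{Gap}(w,u)\le\eta Y$. For Theorem 6, take $\eta=\delta^2/(8N)$ and apply Proposition 3. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 9

We have $Mw=\omega\,(H-2,\ 1+aq+\ell,\ 1-aq)$, which gives $g_\circ$. After an update, $M_\circ$ has weight $\ell/(1+aq+\ell)<1$ and the block has total weight $H$. The bounds on $\omega$ follow, as does

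$$\ell_{t+1}=\frac{\kappa\ell_t}{1+aq_t+(1-1/H)\ell_t}.$$

This proves (9). Next, $g_\pm=(G\mp ad)/(H\omega)$, where

$$G=H-2+\frac1{1+aq+\ell}+\frac1{1-aq},\qquad d=\frac1{1-aq}-\frac1{1+aq+\ell}=\frac{2aq+\ell}{(1-aq)(1+aq+\ell)}.$$

Since $\varphi=\frac12\log(w_+/w_-)$, we get $\psi=\operatorname{artanh}(ad/G)$.

We have $0.74H\le G\le1.01H$ and $|d|\le1/0.99$, so $|ad/G|\le a/2$. On this range, $1\le\operatorname{artanh}(x)/x\le1.01$. Therefore $|\psi|\le a$ and

$$\psi=\mu\,\frac aH(2aq+\ell)\qquad\text{for some }\mu\in(0,2].$$

This gives the upper bound in (10), and the lower bound when $q\le0$. When $q\ge0$, we have $d\ge2aq$ because $d$ increases with $\ell$. Hence $\psi\ge2a^2q/G\ge\tau q$. ∎

### B.2 Proof of Proposition 10

Put $b=a/10^4$, so that $\kappa=1+4b$. Note that $\tau T=L$ and $aT\ge16/a\ge16000$.

**The solution.** Take $\omega=(H-2)/(H-2/\kappa)$, $aq=1-\kappa/\omega$ and $\ell=-2aq$. Since $\kappa/\omega=1+4bH/(H-2)\in(1,1+8b]$, we have $-1<q<0$ and $\ell>0$. All weights are thus positive. Moreover $Mw=((H-2)\omega,\kappa,\kappa)$, which gives $g_\pm=g_\circ=1$.

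**Step 1: $q$ eventually becomes small.** If $\varphi_t\le0$, then (10) gives $\varphi_{t+1}\le(1-4\tau)\varphi_t\le0$. If $\varphi_t$ and $\varphi_{t+1}$ are positive, concavity of $\log\sinh$ and (10) give

$$\log\sinh\varphi_{t+1}\le\log\sinh\varphi_t-\psi_t/q_t\le\log\sinh\varphi_t-\tau.$$

Hence $q_t\le e^{L-\tau t}$ for all $t$. For $t\ge4T$, this yields $q_t\le e^{-12}$, and so $aq_t\le b$.

**Step 2: $\ell$ first becomes exponentially small.** Let $T_1=\lfloor T/8\rfloor$. We show by induction that $\varphi_t\ge1$ for $t\le T_1$. Suppose this holds for all $s<t$. Then $q_s\ge3/4$, and (9) gives $1/\ell_{s+1}\ge(1+a/2)/\ell_s+1/2$. For $1\le s\le t$, the AM-GM inequality yields

$$\frac1{\ell_s}\ge\frac12\sum_{i=0}^{s-1}(1+a/2)^i\ge\frac s2\,(1+a/2)^{(s-1)/2}\ge\frac s2\,e^{a(s-1)/5}. \tag{11}$$

Consequently $\sum_{s=1}^t\ell_s\le-2e^{a/5}\log(1-e^{-a/5})\le3\log(6/a)$. We use $|\psi_0|\le a$ for the first step and (10) for the others:

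$$\varphi_t\ge L-a-4\tau T_1-\tfrac32a\log(6/a)\ge L/2-0.02\ge1.$$

This closes the induction. As $T_1-1\ge T/10$, (11) gives $\ell_{T_1}\le e^{-aT/50}$.

**Step 3: $\ell$ does not recover before time $16T$.** We show by induction that, for $T_1\le t\le16T$,

$$\varphi_t\ge-10^{-4},\qquad\ell_t\le e^{-aT/100}.$$

Suppose this holds for $T_1\le s<t$. Then $aq_s\ge-b$, and (9) gives $\ell_{s+1}\le\frac{1+4b}{1-b}\ell_s\le e^{6b}\ell_s$. Therefore

$$\ell_t\le e^{-aT/50+96bT}\le e^{-aT/100}.$$

Since $\varphi-4\tau[q]^+\ge\min(\varphi,0)$, (10) gives $\min(\varphi_{s+1},0)\ge\min(\varphi_s,0)-a\ell_s/2$. Summing from $T_1$, we obtain $\varphi_t\ge-8aT\,e^{-aT/100}\ge-10^{-4}$. This closes the induction.

**Conclusion.** For $t\in[4T,16T]$, we have $|aq_t|\le b$ and $\ell_t\le e^{-0.16/a}\le b$. By Lemma 9,

$$1+b\le\frac{1+4b}{1+2b}\le g_\circ(w^t)\le\frac43\cdot\frac{1+4b}{1-b}\le\frac32.\qquad∎$$

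## Appendix C. Proofs of the Lower Bounds

Over a finite number of iterations, the unscreened iterates depend continuously on $\epsilon'$. Every threshold on $\epsilon'$ below depends only on the instance, and not on the dual update or the test.

### C.1 The Solution of the Relay Instance

After identical columns are merged, each block other than the probe block is square and invertible. Each has a positive solution at $\epsilon'=0$. For delay blocks this is Proposition 10; for the starting block take $q=0$; for the anchor take $w_J=y_0$.

For small $\epsilon'$, the same fitted vector $z$ is therefore obtained with positive weights, so $u^\star$ is unchanged. In the probe block, give weight $2(1-\epsilon')$ to $(\frac12,\frac12)$ and zero to the probes. This is optimal, with $u_1^\star=u_2^\star=1$.

The probes thus have margin $\delta$, and all other columns are in the support of a solution. The relay instance is an $(n,N,\delta)$-instance.

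### C.2 What a Memoryless Update Can Return

**Lemma 13.** *On the relay instance with small enough $\epsilon'$, let $\Theta$ be memoryless and $u=\Theta(w^t)$. If $1\le t\le K$, then*

$$u_0\le1/(1+\gamma/2). \tag{12}$$

*If $t=0$, then (12) holds or $u_1+u_2\le3/2$.*

*Proof.* Write $w=w^t$ and $g=g(w)$. For a column $j\ne J$, put $\vartheta=g_j/g_J$ and $\rho=w_j/w_J$. Replace columns $j$ and $J$ by

$$M_j'=\vartheta M_J,\qquad M_J'=(1-\vartheta\rho)M_J+\rho M_j.$$

Then $M'w=Mw$ and $M'^{\mathsf T}v(w)=M^{\mathsf T}v(w)$.

Suppose that $M'\ge0$ has column sums at most 2. Once the zero-count row is appended, both matrices have the same column sums, so their products with $w$ agree in that row too. They give identical inputs to $\Theta$. Hence $u$ is also feasible for $M'$.

For $t\ge1$, take $j$ from Proposition 11. At $\epsilon'=0$, we have $g_J=1$ and $w_J=y_0\ge N/2$. For small $\epsilon'$, we thus have $1+\gamma/2\le\vartheta\le2$ and $\rho\le1/2$. The conditions on $M'$ hold, and the constraint of $M_j'$ gives (12).

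For $t=0$, take $M_j=(\frac12,\frac12)$ in the probe block, so that $\rho=1$. At $\epsilon'=0$, we have $g_J\ge n/2$. Each kind of probe has at least $n/3$ copies, so $z_1,z_2\ge1$ and $g_j\le1$. For small $\epsilon'$, we get $\vartheta\le1/2$, and the conditions on $M'$ hold again. The constraint of $M_J'$ gives $u_0+u_1+u_2\le2$, which implies the stated alternative. ∎

### C.3 Proof of Theorem 5, Part 2

Take the relay instance with $\gamma=5\eta$ and $\delta=1/200$. Safe screening can remove only probes, which affects neither the other blocks nor the proof of (12). For $1\le t\le K$ and $u=\Theta(w^t)$, (5), (6) and (12) give

$$\operatorname{Gap}(w^t,u)\ge D(u^\star)-D(u)\ge w_J^\star(1-u_0)\ge\Big(\frac N2-\epsilon'\Big)\frac{\gamma}{2+\gamma}>\frac{N\gamma}5=\eta N.$$

Finally, $K\ge cN\log n/\eta^2$. ∎

### C.4 Proof of Theorem 6, Part 2

Take the relay instance with $\gamma=25\delta^2/N$. Its hypotheses hold for $C$ large, because $\log(N/\gamma)\le2\log(N/\delta)$. Also $K\ge cN^3\log n/\delta^4$.

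Let $U_0$ be the compact set of points of $\Delta$ that satisfy (12) or $u_1+u_2\le3/2$. Put $\zeta=\delta/(1-\delta)$. Let $u'$ agree with $u^\star$, except that

$$(u_1',u_2')=(1+\zeta,1-\zeta).$$

Then $u'\in\Delta$, and the constraint of every probe $(1-\delta,0)$ is tight at $u'$. We claim that $u'\in\mathcal V(\mathbb R^n_+,U_0)$. Feasibility gives all the required conditions except the variational inequalities.

Let $u\in U_0$ and first take $\epsilon'=0$. Applying (6) to the blocks other than the probe block gives

$$\langle\nabla D(u'),u-u'\rangle\le-y_0(1-u_0)+\Big[\frac{u_1}{1+\zeta}+\frac{u_2}{1-\zeta}-2\Big]. \tag{13}$$

Feasibility of $u$ gives $u_0\le1$, $u_1+u_2\le2$ and $u_2\le1+\zeta$. The bracket is therefore at most

$$\frac{4\zeta^2}{1-\zeta^2}=\frac{4\delta^2}{1-2\delta}\le5\delta^2.$$

If (12) holds, then $y_0(1-u_0)>N\gamma/5=5\delta^2$. If $u_1+u_2\le3/2$, the bracket is negative. In both cases the right-hand side of (13) is strictly negative. By compactness, $\langle\nabla D(u'),u-u'\rangle$ stays negative on all of $U_0$ for small $\epsilon'$. This proves the claim.

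Exchanging rows 1 and 2 gives such a point for the other probes. All remaining columns are tight at $u^\star$. Hence no test based on $(\mathbb R^n_+,U)$ with $U\subseteq U_0$ discards any column.

By induction on $k\le K$, the iterates are the unscreened ones, and Lemma 13 places $\Theta(w^0),\dots,\Theta(w^k)$ in $U_0$. Lemma 2 gives the statement on G-DGS and R-DGS. ∎

### C.5 Proof of Theorem 8, Part 2

Use a single block (8), with rows labelled $0,1,2$ and

$$H=N,\qquad a=2\delta,\qquad\kappa=1-\delta.$$

Take one copy of $M_+$, $R$ copies of $M_-$, and $n-R-1$ copies of $M_\circ$.

**The solution.** Set $q=0$ and $w_\circ=0$. Then $v_1=v_2=1/(\omega+\epsilon')\le v_0$. For small $\epsilon'$, choose $\omega>0$ such that $(H-2)v_0+2v_1=H$. This gives $g_\pm=1$ and $v_1\le1$, so $g_\circ\le1-\delta$. The point is optimal, and we have an $(n,N,\delta)$-instance.

**The iterates.** Take $\epsilon'=0$. Here $\varphi_0=-L$, and (10) gives $\varphi_t\le-L+4\tau t$. Thus $q_t\le-3/4$ for all

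$$t\le K':=\frac L{8\tau}=\frac{NL}{32\delta^2}.$$

**A point that no test can exclude.** For $\nu\ge0$, let

$$u'=\Big(1+\nu,\ \frac1{1-\delta},\ \frac{1+\nu}{1+\delta}\Big),\qquad\text{so that }M_\circ^{\mathsf T}u'=1.$$

At $\nu=0$ and for $t\le K'$,

$$(Mw^t)^{\mathsf T}u'-\|w^t\|_1=\frac{2\omega_t\delta(\delta+aq_t)}{1-\delta^2}<0.$$

Fix $\nu>0$ so small that these finitely many inequalities remain strict and $u'\in Q$.

Now let $u\in\Delta$. The vector $(H-2,1-\delta,1+\delta)$ equals $H(\frac14M_++\frac34M_-)$, so its inner product with $u$ is at most $H$. Also $(1-\delta)u_1\le1$. Therefore

$$\langle\nabla D(u'),u-u'\rangle=\frac{(H-2)u_0+(1+\delta)u_2}{1+\nu}+(1-\delta)u_1-H\le\frac{H+\nu}{1+\nu}-H<0.$$

Since $\Delta$ is compact, all these strict inequalities persist for small $\epsilon'$. Hence $u'\in\mathcal V(\{w^0,\dots,w^k\},\Delta)$ for $k\le K'$.

The copies of $M_\circ$ are tight at $u'$, and the other columns are tight at $u^\star$. By induction on $k$, no column is discarded up to time $K'\ge cN\log n/\delta^2$. ∎
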